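\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{\bf A Short Proof of Exponential Ergodicity for the\\ Extended Double Heston Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben Alaya, Dahbi and Fathallah proved that a mean-reverting extension of the double Heston model is exponentially ergodic in a weighted total variation norm, and based their study of drift estimation on this theorem. We give a short direct proof. The initial state enters the law of the process through an independent summand, which one explicit Lyapunov function controls. No transition density, irreducibility, Harris-type theorem or coupling construction is needed. The proof also removes the Feller condition and gives the optimal exponent. Strong consistency and asymptotic normality of the maximum likelihood and conditional least squares estimators then follow from one common argument.
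\end{abstract}

\section{Introduction}

The subject of this paper is the affine diffusion $Z=(Y^{(1)},Y^{(2)},X)^\top$ on $\D=[0,\infty)^2\times\R$ that solves
\begin{equation}\label{model}
\begin{cases}
\mathrm{d}Y^{(1)}_t=(a_1-b_{11}Y^{(1)}_t)\dd t+\sigma_{11}\sqrt{Y^{(1)}_t}\dd B^1_t,\\[1mm]
\mathrm{d}Y^{(2)}_t=(a_2-b_{21}Y^{(1)}_t-b_{22}Y^{(2)}_t)\dd t+\sigma_{12}\sqrt{Y^{(2)}_t}\dd B^2_t,\\[1mm]
\mathrm{d}X_t=(m-\kappa^\top Y_t-\theta X_t)\dd t+\sum_{j=1}^2\sigma_{2j}\sqrt{Y^{(j)}_t}\,\bigl(\rho_{jj}\dd B^j_t+\bar\rho_{jj}\dd W^j_t\bigr).
\end{cases}
\end{equation}
The planar Brownian motions $B$, $W$ and the initial state $Z_0$ are independent. The parameters satisfy $a_1,a_2\ge0$, $b_{21}\le0$, $m\in\R$, $\kappa\in\R^2$, $\sigma_{ij}>0$, $|\rho_{jj}|<1$ and $\bar\rho_{jj}=(1-\rho_{jj}^2)^{1/2}$. We work throughout in the subcritical regime
\[
\delta_*:=\min(b_{11},b_{22},\theta)>0 .
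\]

Christoffersen, Heston and Jacobs~\cite{CHJ} added a second variance factor to the Heston model~\cite{Heston}. The version~\eqref{model}, in which the factors interact and $X$ is mean-reverting, is due to Ben Alaya, Dahbi and Fathallah~\cite{BDF}. Their main theorem \cite[Theorem~5.1]{BDF} assumes $a_1>0$ and $a_2>\sigma_{12}^2/2$. It provides positive constants $\alpha,\beta,\delta,C$ such that, with $V(y_1,y_2,x)=y_1^2+\alpha y_2^2+\beta x^2$,
\[
\sup_{|g|\le V+1}\bigl|\E\bigl(g(Z_t)\mid Z_0=z\bigr)-\E g(Z_\infty)\bigr|\le C\,(V(z)+1)\,e^{-\delta t},\qquad t\ge0,\ z\in\D,
\]
where the law of $Z_\infty$ is specified by its Fourier--Laplace transform. It also asserts a strong law of large numbers for integrable functions. The proof follows the scheme used for one variance factor in~\cite{BDLP,BP,BDF1}. The limit law is first constructed by estimating a complex Riccati system. The criterion of Meyn and Tweedie~\cite{MT} is then applied, and its irreducibility hypothesis is checked by showing that $Z_1$ has a positive density. The condition on $a_2$ comes from a Fourier inversion in this last step.

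The general total variation theorems of Zhang and Glynn~\cite{ZG} and of Friesen, Jin, Kremer and R\"udiger~\cite{FJKR} do not cover~\eqref{model}. They require a Feller-type condition on every factor and a nonzero constant part in the diffusion matrix. Weak convergence for general subcritical affine processes is proved in~\cite{JKR}.

The works closest to ours in method compare solutions with different initial states. Li and Ma~\cite{LM} obtained total variation bounds for branching processes with immigration from the extinction of the difference of two solutions; see also~\cite{Li}. Chen and Li~\cite{CL} treated affine processes with one variance factor by coupling that factor and smoothing the real coordinate. Friesen, Jin and R\"udiger~\cite{FJR} used the convolution structure of affine kernels to obtain Wasserstein bounds. Bao and Wang~\cite{BW} obtained such bounds from a coupling and a Lyapunov function with a concave power term. We borrow the convolution structure, the plan of extinction followed by smoothing, and the concave term. The conditional Gaussianity of $X$ was already used in~\cite{BDLP,BDF}.

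Our contribution has three parts. First, we simplify the proof. The law of $Z_t$ started at $z$ is that of $Z_t$ started at $0$, shifted by an independent vector $\zeta_t$. A single Lyapunov inequality (Lemma~\ref{decay}) shows both that the two variance coordinates of $\zeta_t$ die out and that its last coordinate becomes small. A small shift of the last coordinate costs little in total variation (Lemma~\ref{shift}). These two facts yield the stationary law and the rate together. In contrast with~\cite{BDF}, we need no Meyn--Tweedie theory, no transition density and no prior study of the Riccati system. In contrast with~\cite{LM,CL}, we construct no coupling and use no formula for extinction probabilities. The only facts about the model that we import are its well-posedness and the affine transform formula.

Second, the result is stronger. Theorem~\ref{main} holds as soon as $(a_1,a_2)\ne(0,0)$, for all $\alpha,\beta>0$ and all $\delta<\delta_*$. It fails for $(a_1,a_2)=(0,0)$ and for $\delta>\delta_*$. We also make explicit a proviso that the strong law in~\cite{BDF} needs, namely that the time integrals exist (Remark~\ref{proviso}).

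Third, we recover the limit theorems of~\cite{BDF} for both drift estimators, again without densities.

Section~2 contains the notation, the convolution identity and a moment bound. Section~3 constructs the stationary law, and Section~4 proves the main theorem. Section~5 treats the estimators, and Section~6 concludes. The appendix proves one elementary estimate and states the martingale limit theorem used in Section~5.

\section{Preliminaries}

Points of $\D$ are written $z=(y_1,y_2,x)^\top$. For a finite signed measure $\nu$, we write $\nu(g)=\int g\dd\nu$ and $\norm{\nu}=\sup_{|g|\le1}|\nu(g)|$. All test functions are Borel. The letter $C$ denotes a positive constant that may change from line to line and never depends on $t$ or $z$.

The drift of~\eqref{model} is $\ell-Az$ and its diffusion matrix is $R(z)=y_1R_1+y_2R_2$, where
\[
\ell=\begin{bmatrix}a_1\\a_2\\m\end{bmatrix},\qquad
A=\begin{bmatrix}b_{11}&0&0\\b_{21}&b_{22}&0\\\kappa_1&\kappa_2&\theta\end{bmatrix},\qquad
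v^\top R_jv=(\sigma_{1j}v_j+\rho_{jj}\sigma_{2j}v_3)^2+(\bar\rho_{jj}\sigma_{2j}v_3)^2,
\]
and $R_1,R_2$ are symmetric. The generator is $\A f=(\ell-Az)^\top\nabla f+\frac12\operatorname{tr}(R\,\nabla^2f)$.

We use the following standard facts; see \cite[Theorem~2.7]{DFS} and~\cite{FM}. For every initial state in $\D$, equation~\eqref{model} has a pathwise unique strong solution. It is a Markov process in $\D$, whose kernel we denote by $P_t$, and $Y$ is a functional of $(Y_0,B)$. For $u\in\mathbb{C}^3$ with $\operatorname{Re}u_1\le0$, $\operatorname{Re}u_2\le0$ and $\operatorname{Re}u_3=0$,
\begin{equation}\label{affine}
\E_z\,e^{u^\top Z_t}=\exp\Bigl(\ell^\top\!\int_0^t\psi_s(u)\dd s+z^\top\psi_t(u)\Bigr),
\end{equation}
where $\psi_t=\psi_t(u)$ is the unique global solution of
\begin{equation}\label{riccati}
\partial_t\psi^{(j)}_t=\tfrac12\psi_t^\top R_j\psi_t-(A^\top\psi_t)_j\quad(j=1,2),\qquad \psi^{(3)}_t=u_3e^{-\theta t},\qquad\psi_0=u .
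\end{equation}

Let $\zeta$ be the solution of~\eqref{model} with $\ell=0$, with kernel $Q_t$ and generator $\A_0$. Put $\mu_t=P_t(0,\cdot)$. Since $\psi$ does not depend on $\ell$, the two factors in~\eqref{affine} are the transforms of $\mu_t$ and $Q_t(z,\cdot)$. Hence
\begin{equation}\label{conv}
P_t(z,\cdot)=\mu_t*Q_t(z,\cdot).
\end{equation}

Fix any $0<\lambda<\gamma<\delta_*$. For $\varepsilon\in(0,1)$, set
\[
N(z)=y_1+\varepsilon y_2,\qquad U(z)=y_1^2+\varepsilon^2y_2^2+\varepsilon^4x^2 .
\]
In the coordinates $(y_1,\varepsilon y_2,\varepsilon^2x)$, the matrix $A$ keeps its diagonal, and its other entries are $O(\varepsilon)$. We may therefore fix $\varepsilon$ so small that
\begin{equation}\label{dissip}
(Az)^\top\nabla N\ge\gamma N,\qquad (Az)^\top\nabla U\ge2\gamma U\qquad\text{on }\D .
\end{equation}
For an integer $p\ge1$, the function $\A U^p+(Az)^\top\nabla U^p$ is a polynomial of degree at most $2p-1$. So~\eqref{dissip} gives $\A U^p\le-p\lambda U^p+C$. It\^o's formula for $e^{p\lambda t}U^p(Z_t)$, localization and Fatou's lemma yield
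\begin{equation}\label{moments}
P_tU^p(z)\le e^{-p\lambda t}U^p(z)+C_p,\qquad t\ge0,\ z\in\D .
\end{equation}

\section{Stationarity}

By~\eqref{conv}, the process forgets its initial state if shifting $\mu_t$ by $\zeta_t$ has little effect. We measure a shift $h\in\D$ by
\[
\omega(h)=\begin{cases}1,&(h_1,h_2)\ne(0,0),\\ |h_3|,&(h_1,h_2)=(0,0).\end{cases}
\]
The first lemma shows that $\omega(\zeta_t)$ is small on average. The second shows that $\omega$ bounds the effect of the shift.

\begin{lemma}\label{decay}
For all $t\ge0$ and $z\in\D$, we have $\E_z\,\omega(\zeta_t)\le C\,(1+U(z))\,e^{-\lambda t}$.
\end{lemma}

\begin{proof}
Consider
\[
F=1+U+\sqrt N+LN ,
\]
where $L>0$ will be chosen below. By~\eqref{dissip}, there are $C_1,c_1>0$ such that, on $\D\cap\{N>0\}$,
\[
\A_0U\le-\lambda U+C_1N,\qquad \A_0N\le-\gamma N,\qquad
\A_0\sqrt N=\frac{\A_0N}{2\sqrt N}-\frac{\sigma_{11}^2y_1+\varepsilon^2\sigma_{12}^2y_2}{8N^{3/2}}\le-\frac{c_1}{\sqrt N}.
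\]
Adding these bounds gives
\[
\A_0F+\lambda F\le\Bigl[\lambda+\lambda\sqrt N+C_1N-\frac{c_1}{\sqrt N}\Bigr]-L(\gamma-\lambda)N .
\]
The bracket is negative for small $N$ and is $O(N)$ for large $N$. So for $L$ large enough, $\A_0F+\lambda F\le0$ on $\D\cap\{N>0\}$.

Let $S=\inf\{t\ge0:N(\zeta_t)=0\}$. Apply It\^o's formula to $e^{\lambda t}F(\zeta_t)$ up to the exit time from $\{N>1/n,\ U<n\}$, and let $n\to\infty$. Since $F$ is continuous and positive on $\D$, Fatou's lemma gives
\[
\E_z\bigl[e^{\lambda(t\wedge S)}F(\zeta_{t\wedge S})\bigr]\le F(z)\le C(1+U(z)).
\]
This is trivially true also when $N(z)=0$. For $t<S$, we have $\omega(\zeta_t)=1\le F(\zeta_t)$. For $t\ge S$, uniqueness gives $\zeta_t=(0,0,e^{-\theta(t-S)}\zeta^{(3)}_S)^\top$, and $|\zeta^{(3)}_S|\le\varepsilon^{-2}F(\zeta_S)$. As $\theta>\lambda$, in both cases
\[
e^{\lambda t}\omega(\zeta_t)\le\varepsilon^{-2}e^{\lambda(t\wedge S)}F(\zeta_{t\wedge S}).
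\]
Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{shift}
Suppose that $(a_1,a_2)\ne(0,0)$. There is a constant $C$ such that, for all $t\ge1$, $h\in\D$ and $|g|\le1$,
\[
\bigl|\E_0\,g(Z_t+h)-\E_0\,g(Z_t)\bigr|\le C\,\omega(h).
\]
\end{lemma}

\begin{proof}
The left side is at most $2$, so we may assume that $h_1=h_2=0$. Choose $j$ with $a_j>0$. Conditioning on $B$ fixes the path of $Y$. The last equation of~\eqref{model} is linear in $X$, and $W$ is independent of $B$. Thus $X_t$ is conditionally Gaussian, with variance
\[
\Sigma_t=\sum_{i=1}^2\sigma_{2i}^2\bar\rho_{ii}^2\int_0^te^{-2\theta(t-s)}Y^{(i)}_s\dd s\ \ge\ \sigma_{2j}^2\bar\rho_{jj}^2e^{-2\theta}\int_{t-1}^tY^{(j)}_s\dd s .
\]
A Gaussian density $\varphi$ with variance $\Sigma$ satisfies $\int|\varphi(x-h_3)-\varphi(x)|\dd x\le|h_3|\int|\varphi'|\le|h_3|\Sigma^{-1/2}$. The left side is therefore at most $|h_3|\,\E_0\Sigma_t^{-1/2}$. By Lemma~\ref{smallball}, this expectation is bounded uniformly in $t\ge1$.
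\end{proof}

\begin{proposition}\label{stat}
Suppose that $(a_1,a_2)\ne(0,0)$. Then $Z$ has a unique stationary law $\pi$. All moments of $\pi$ are finite, and
\begin{equation}\label{tv}
\norm{P_t(z,\cdot)-\pi}\le C\,(1+U(z))\,e^{-\lambda t},\qquad t\ge0,\ z\in\D .
\end{equation}
For $u$ as in~\eqref{affine}, the function $K_s(u)=(\psi^{(1)}_s(u),\psi^{(2)}_s(u))^\top$ is integrable on $[0,\infty)$, and
\begin{equation}\label{limit}
\int_\D e^{u^\top z}\,\pi(\mathrm{d}z)=\exp\Bigl((a_1,a_2)\int_0^\infty K_s(u)\dd s+\frac{mu_3}{\theta}\Bigr).
\end{equation}
\end{proposition}

Formula~\eqref{limit} says that $\pi$ is the law of $Z_\infty$ in \cite[Proposition~4.1]{BDF}.

\begin{proof}
\textbf{Step 1: convergence.} For $t\ge1$, identity~\eqref{conv} and the two lemmas give
\[
\norm{P_t(z,\cdot)-\mu_t}\le C\,\E_z\,\omega(\zeta_t)\le C\,(1+U(z))\,e^{-\lambda t}.
\]
The final bound extends to $t<1$ by enlarging $C$. Integrate it against $\mu_s(\mathrm{d}z)$. Since $\mu_s(U)$ is bounded by~\eqref{moments}, we get $\norm{\mu_{t+s}-\mu_t}\le Ce^{-\lambda t}$ uniformly in $s\ge0$. Hence $\mu_t$ converges in total variation to a probability measure $\pi$, and~\eqref{tv} holds. Letting $t\to\infty$ in $\mu_tP_s=\mu_{t+s}$ shows that $\pi$ is stationary. By~\eqref{tv} and dominated convergence, it is the only stationary law. Finally, \eqref{moments} and truncation give $\pi(U^p)\le C_p$.

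\textbf{Step 2: the transform.} On $\D$ we have $|e^{u^\top h}-1|\le(2+|u_3|)\,\omega(h)$. Put $w=\psi^{(j)}_t(u)$ with $j\in\{1,2\}$, and start $\zeta$ at $r$ times the $j$-th basis vector. By~\eqref{affine} and Lemma~\ref{decay}, $|e^{rw}-1|\le C_ue^{-\lambda t}$ for all $r\in[0,1]$. For large $t$, the integral in the identity $e^w-1=w\int_0^1e^{rw}\dd r$ thus has modulus at least $1/2$, so $|w|\le2C_ue^{-\lambda t}$. This proves that $K$ is integrable. Letting $t\to\infty$ in~\eqref{affine} with $z=0$ gives~\eqref{limit}.
\end{proof}

\section{Exponential ergodicity}

The main theorem follows from~\eqref{tv} by H\"older's inequality and Birkhoff's theorem.

\begin{theorem}\label{main}
Consider the model~\eqref{model} with $b_{11},b_{22},\theta>0$ and $(a_1,a_2)\ne(0,0)$. Let $Z_\infty$ have the law $\pi$ given by~\eqref{limit}.
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha,\beta>0$ and $V(z)=y_1^2+\alpha y_2^2+\beta x^2$. For every $\delta\in(0,\delta_*)$, there is a constant $C$ such that
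\begin{equation}\label{Verg}
\sup_{|g|\le V+1}\bigl|\E_z\,g(Z_t)-\E g(Z_\infty)\bigr|\le C\,(V(z)+1)\,e^{-\delta t},\qquad t\ge0,\ z\in\D .
\end{equation}
\item Let $Z_0$ have any law on $\D$, and let $f:\D\to\R$ be Borel with $\E|f(Z_\infty)|<\infty$. Then
\begin{equation}\label{slln}
\lim_{T\to\infty}\frac1T\int_0^Tf(Z_s)\dd s=\E f(Z_\infty)
\end{equation}
almost surely on the event that the integrals exist, that is, that $\int_0^T|f(Z_s)|\dd s<\infty$ for all $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\lambda\in(\delta,\delta_*)$ in Section~2, and an integer $p$ with $\lambda(1-1/p)\ge\delta$. The positive definite quadratic forms $V$ and $U$ are comparable, so we may replace $V$ by $U$. Let $\nu=P_t(z,\cdot)-\pi$. Its variation measure satisfies $|\nu|\le P_t(z,\cdot)+\pi$ and has mass $\norm\nu\le2$. For $|g|\le U+1$, H\"older's inequality and~\eqref{moments} give
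\[
|\nu(g)|\le\norm\nu+\norm\nu^{1-1/p}\bigl(P_tU^p(z)+\pi(U^p)\bigr)^{1/p}\le C\norm\nu^{1-1/p}+2e^{-\lambda t}U(z).
\]
Inserting~\eqref{tv} proves~\eqref{Verg}.

(ii) Let $\Gamma$ be a shift-invariant measurable set of paths, and put $\phi(z)=\Pb_z(Z\in\Gamma)$. The Markov property gives $\phi=P_t\phi$, and $P_t\phi\to\pi(\phi)$ by~\eqref{tv}. So $\phi$ is constant. Then $\Pb_\pi(Z\in\Gamma\mid Z_s,\,s\le t)=\phi(Z_t)$ equals this constant for every $t$, and L\'evy's zero-one law shows that it is $0$ or $1$. In particular, the stationary process is ergodic.

Now let $\Gamma$ consist of the paths $w$ for which, for some integer $n$, the function $s\mapsto f(w_s)$ is locally integrable on $[n,\infty)$ and $T^{-1}\int_n^Tf(w_s)\dd s\to\pi(f)$. This set is shift-invariant, and $\Pb_\pi(Z\in\Gamma)=1$ by Birkhoff's theorem. Hence $\phi\equiv1$, so $Z\in\Gamma$ almost surely under every initial law. If also $\int_0^n|f(Z_s)|\dd s<\infty$ for all $n$, then~\eqref{slln} follows.
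\end{proof}

\begin{remark}
The range of parameters is sharp. If $a_1=a_2=0$, the motion from $(0,0,x)$ is deterministic. The laws issued from two such points are then mutually singular at all times, so~\eqref{Verg} fails. Next, choose $v\in\R^3\setminus\{0\}$ with $A^\top v=\delta_*v$, and let $g(z)=v^\top z$. Then $\A g=v^\top\ell-\delta_*g$, so $P_tg-\pi(g)=e^{-\delta_*t}(g-\pi(g))$. Thus~\eqref{Verg} fails for every $\delta>\delta_*$.
\end{remark}

\begin{remark}\label{proviso}
The existence of the integrals is not mentioned in \cite[Theorem~5.1]{BDF}. It is clearly necessary for~\eqref{slln}, so part~(ii) gives the strong law in every case in which it is true. It is automatic when $f$ is locally bounded or when $Z_0$ has law $\pi$.

It does not follow from $\pi(|f|)<\infty$ alone. Let $f(z)=|z-z_0|^{-5/2}$ for $z\ne z_0$, and $f(z_0)=0$. Since $5/2<3$, Tonelli's theorem gives $\pi(f)<\infty$ for Lebesgue-almost every $z_0$. Start $Z$ at such a point in the interior of $\D$. The paths are locally H\"older of order $2/5$, and they spend zero time at $z_0$ by the occupation formula for $Y^{(1)}$. Hence $f(Z_s)\ge\xi/s$ for almost every $s\in(0,1)$, with a random $\xi>0$. So $\int_0^Tf(Z_s)\dd s=\infty$ for all $T>0$.
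\end{remark}

\section{Maximum likelihood and conditional least squares estimation}

Let $\tau=(a_1,b_{11},a_2,b_{21},b_{22},m,\kappa_1,\kappa_2,\theta)^\top$. The drift equals $\Lambda(z)\tau$, where $\Lambda(z)$ is the block diagonal $3\times9$ matrix with blocks $(1,-y_1)$, $(1,-y_1,-y_2)$ and $(1,-y_1,-y_2,-x)$. The two continuous-time estimators derived in \cite[Sections~6 and~7]{BDF} have the common form
\begin{equation}\label{est}
\tau^H_T=G_T^{-1}\int_0^T(\Lambda^\top H)(Z_s)\dd Z_s,\qquad G_T=\int_0^T(\Lambda^\top H\Lambda)(Z_s)\dd s .
\end{equation}
The weight $H=R^{-1}$ gives the maximum likelihood estimator, and $H=\mathbf I_3$ gives the conditional least squares estimator. The next theorem contains \cite[Theorems~6.2, 6.3, 7.1 and~7.2]{BDF}.

\begin{theorem}\label{estimators}
Let $b_{11},b_{22},\theta>0$, and assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $H=\mathbf I_3$, $a_1>0$ and $a_2>0$;
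\item $H=R^{-1}$, $a_j>\sigma_{1j}^2/2$ for $j=1,2$, and $Y_0\in(0,\infty)^2$ almost surely.
\end{enumerate}
Then $G=\pi(\Lambda^\top H\Lambda)$ and $J=\pi(\Lambda^\top HRH\Lambda)$ are finite, and $G$ is positive definite. Almost surely, $G_T$ is invertible for large $T$ and $\tau^H_T\to\tau$. Moreover, as $T\to\infty$,
\[
\sqrt T\,(\tau^H_T-\tau)\longrightarrow\mathcal N_9(0,G^{-1}JG^{-1})\quad\text{in distribution}.
\]
In case~(b), $J=G$ and the covariance is $G^{-1}$.
\end{theorem}

\begin{proof}
The definition of $R_j$ shows that $R_1+R_2$ is positive definite. Hence, for some $c>0$,
\begin{equation}\label{elliptic}
R(z)\ge(y_1\wedge y_2)(R_1+R_2)\ge c\,(y_1\wedge y_2)\,\mathbf I_3 .
\end{equation}

\textbf{Step 1: integrability.} In case~(a), the entries of $\Lambda^\top H\Lambda$ and $\Lambda^\top HRH\Lambda$ are polynomials, so they are $\pi$-integrable. In case~(b), take $0<r<2a_j/\sigma_{1j}^2-1$. For $y_j>0$,
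\[
\A\,y_j^{-r}\le-r\Bigl(a_j-\frac{r+1}2\sigma_{1j}^2\Bigr)y_j^{-r-1}+rb_{jj}\,y_j^{-r}\le C-c'y_j^{-r-1}
\]
with $c'>0$. Let $S_n=\inf\{t:Y^{(j)}_t\le1/n\}$. For $n>1/y_j$, It\^o's formula gives
\[
n^r\,\Pb_z(S_n\le T)+c'\,\E_z\int_0^{T\wedge S_n}(Y^{(j)}_s)^{-r-1}\dd s\le y_j^{-r}+CT .
\]
Letting $n\to\infty$ shows that $Y^{(j)}$ never vanishes and that $c'\,\E_z\int_0^T(Y^{(j)}_s)^{-r-1}\dd s\le y_j^{-r}+CT$. Truncate the integrand, divide by $T$ and use~\eqref{tv}. This gives $\pi(y_j^{-r-1})\le C/c'$. By~\eqref{elliptic}, the entries of $\Lambda^\top R^{-1}\Lambda$ are bounded by $C(1+U)(y_1^{-1}+y_2^{-1})$, which is $\pi$-integrable by H\"older's inequality.

\textbf{Step 2: positivity of $G$.} If $\xi^\top G\xi=0$, then $\Lambda(z)\xi=0$ for $\pi$-almost every $z$. To conclude that $\xi=0$, it suffices to show that an affine function $v_0+v^\top z$ vanishing $\pi$-almost everywhere is zero. Such a function vanishes along the stationary process. Its expected quadratic variation on $[0,1]$, which equals $v^\top R(\bar z)v$ with $\bar z$ the mean of $\pi$, is therefore zero. Stationarity gives $A\bar z=\ell$, so $\bar y_j\ge a_j/b_{jj}>0$ for $j=1,2$. By~\eqref{elliptic}, $v=0$, and then $v_0=0$.

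\textbf{Step 3: the limits.} We have $\tau^H_T-\tau=G_T^{-1}M_T$, where
\[
M_T=\int_0^T(\Lambda^\top H)(Z_s)\bigl(\mathrm{d}Z_s-\Lambda(Z_s)\tau\dd s\bigr),\qquad\langle M\rangle_T=\int_0^T(\Lambda^\top HRH\Lambda)(Z_s)\dd s,
\]
and $M$ is a continuous local martingale. All integrands are continuous along the paths. So Theorem~\ref{main}(ii) gives $G_T/T\to G$ and $\langle M\rangle_T/T\to J$ almost surely. Theorem~\ref{mart} and Slutsky's lemma finish the proof.
\end{proof}

\section{Conclusion}

The ergodic theorem for~\eqref{model} rests on three facts: the convolution identity~\eqref{conv}, the inequality $\A_0F\le-\lambda F$ before extinction, and the conditional Gaussianity of $X_t$. None of them depends on whether the variance factors reach zero. This is why the Feller condition is needed only for the maximum likelihood estimator, whose weight $R^{-1}$ is singular at the boundary.

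\appendix
\section{Appendix}

The first result replaces the Laplace transform computation in the appendix of~\cite{BDF}. Its proof is a simple instance of the idea behind Norris's lemma~\cite{Norris}: a martingale with a small bracket is unlikely to cancel a drift.

\begin{lemma}\label{smallball}
If $a_j>0$, then $\E_z\bigl(\int_{t-1}^tY^{(j)}_s\dd s\bigr)^{-1/2}\le C$ for all $t\ge1$ and $z\in\D$.
\end{lemma}

\begin{proof}
Put $I=\int_{t-1}^tY^{(j)}_s\dd s$ and $M_r=\sigma_{1j}\int_{t-1}^r(t-s)\sqrt{Y^{(j)}_s}\dd B^j_s$ for $r\in[t-1,t]$. Integration by parts and $b_{21}\le0$ give
\[
I=Y^{(j)}_{t-1}+\int_{t-1}^t(t-s)\dd Y^{(j)}_s\ge\frac{a_j}2-b_{jj}I+M_t,\qquad\langle M\rangle_t\le\sigma_{1j}^2I .
\]
Let $0<v\le a_j/(4+4b_{jj})$. On $\{I\le v\}$, we have $M_t\le-a_j/4$ and $\langle M\rangle_t\le\sigma_{1j}^2v$. Chebyshev's inequality, applied to $M$ stopped when its bracket exceeds $\sigma_{1j}^2v$, gives $\Pb_z(I\le v)\le16\sigma_{1j}^2v/a_j^2$. Hence $\Pb_z(I\le v)\le Cv$ for all $v>0$, and
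\[
\E_zI^{-1/2}=\int_0^\infty\Pb_z(I<r^{-2})\dd r\le1+C .\qedhere
\]
\end{proof}

The second result is classical. Its first assertion follows from the Dambis--Dubins--Schwarz theorem \cite[Chapter~V]{RY}, and its second from \cite[Theorem~4.1]{vZ}.

\begin{theorem}\label{mart}
Let $M$ be a continuous local martingale in $\R^d$ with $M_0=0$. Suppose that $\langle M\rangle_T/T$ converges almost surely to a deterministic matrix $J$. Then $M_T/T\to0$ almost surely, and $M_T/\sqrt T\to\mathcal N_d(0,J)$ in distribution.
\end{theorem}

\end{document}
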